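# The exact complexity of parallel, alternating and hybrid splitting augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A monotone variational inequality with $p$ separable operators and linear coupling can be solved by a leader who sends augmented Lagrangian sub-problems to $p$ followers. The followers may be called together, one at a time, or in groups. For every $p\ge2$ and every prescribed finite schedule of calls, we determine exactly the smallest dimension-free worst-case gap that a deterministic leader can guarantee with adaptively chosen scalar penalties, and we give a method that attains it. When the followers are called one at a time, this value is inversely proportional to the length of the shortest path visiting the facets of a regular simplex in the order of the calls. It follows that the cyclic order is asymptotically the best prescribed schedule per call, and that one sweep is asymptotically worth $\sqrt{3p^2/(p^2-1)}$ parallel loops. For separable convex programs, drawing the cyclic order at random, only once, reduces the expected error over many sweeps by a further factor of order $\sqrt p/\log p$. This is optimal up to $O(\log p)$ among data-independent random schedules.

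**Keywords** Augmented Lagrangian method · Structured variational inequalities · Parallel splitting · Minimax complexity · Billiards

## 1 Introduction

For $i=1,\dots,p$, with $p\ge2$, let $\mathcal X_i\subset\mathbb R^{n_i}$ be closed and convex, let $f_i$ be a continuous monotone operator, and let $A_i\in\mathbb R^{m\times n_i}$. We seek $x^*\in\Omega$ such that
$$(x-x^*)^TF(x^*)\ge0\quad\forall x\in\Omega,\tag{1.1}$$
where $F(x)=(f_1(x_1),\dots,f_p(x_p))$ and
$$\Omega=\Big\{x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p\ \Big|\ \sum_iA_ix_i=b\Big\}.$$

He [10] interpreted this problem as a system with a leader and cooperative followers. Fix a symmetric positive definite matrix $H$. On receiving an *instruction* $(\lambda,c,\beta)\in\mathbb R^m\times\mathbb R^m\times(0,\infty)$, follower $i$ returns a point $\tilde x_i\in\mathcal X_i$ with
$$(x_i-\tilde x_i)^T\big\{f_i(\tilde x_i)-A_i^T[\lambda-\beta H(A_i\tilde x_i-c)]\big\}\ge0\quad\forall x_i\in\mathcal X_i.\tag{1.2}$$
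The sub-problems of [10] have $\beta=1$ and $c=b-\sum_{j\ne i}A_jx_j^k$. That paper asks which instruction the leader should give next. For $p\le3$ it proposes a parallel method as an alternative to the alternating directions method. We determine the best instructions for every $p$, and how much is lost by calling the followers in parallel.

Fix an initial allocation $b=b_1+\dots+b_p$ and numbers $U,\Lambda>0$, and put
$$\Omega_U=\Big\{x\in\Omega\ \Big|\ \sum_i\|A_ix_i-b_i\|_H^2\le U^2\Big\}.$$

**Assumption A**

- The sub-problems (1.2) are solvable.
- Problem (1.1) has a solution $x^*\in\Omega_U$ with a Lagrange multiplier $\lambda^*$ satisfying $\|\lambda^*\|_{H^{-1}}\le\Lambda$.

The error of $\bar x\in\mathcal X$ is measured by a restricted gap of the usual kind (cf. [13]):
$$\operatorname{gap}(\bar x)=\sup_{x\in\Omega_U}(\bar x-x)^TF(x)+\Lambda\Big\|\sum_iA_i\bar x_i-b\Big\|_H.\tag{1.3}$$
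We also consider the convex program $\min\{\theta(x)=\sum_i\theta_i(x_i)\mid x\in\Omega\}$, whose objective may be nonsmooth. There $f_i(\tilde x_i)$ in (1.2) stands for a subgradient, and the error is
$$\operatorname{err}(\bar x)=\theta(\bar x)-\theta(x^*)+\Lambda\Big\|\sum_iA_i\bar x_i-b\Big\|_H.\tag{1.4}$$
Both errors are $+\infty$ if $\bar x\notin\mathcal X$.

A *schedule* is a sequence $\mathcal S=(S_1,\dots,S_n)$ of nonempty sets whose union is $\{1,\dots,p\}$. A pair $(i,t)$ with $i\in S_t$ is a *call*. The leader knows $\mathcal S,A_i,b_i,H,U,\Lambda$, and learns about $f_i$ and $\mathcal X_i$ only through (1.2).

In stage $t$, a *method* sends at most $K$ instructions to each follower in $S_t$. The constant $K$ is arbitrary, but may not depend on the problem or its dimension. The instructions are arbitrary deterministic functions of the answers from earlier stages. After stage $n$ the method outputs a point $\bar x$. Define
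$$\mathcal E(\mathcal S)=\inf_{\text{methods}}\ \sup\ \operatorname{gap}(\bar x),$$
where the supremum is over all problems satisfying Assumption A, in all dimensions, and over all valid answers.

Our main result, Theorem 3.1, is the identity
$$\mathcal E(\mathcal S)=\frac{U\Lambda}{\ell(\mathcal S)},\tag{1.5}$$
where $\ell(\mathcal S)$ is the value of an explicit semidefinite program that depends only on the schedule. The infimum is attained with one sub-problem per call. The same identity holds for convex programs with the error (1.4). We then prove the following.

- If $S_t=\{i_t\}$ for all $t$, then $\ell(\mathcal S)$ is the length of the shortest path in the standard simplex that visits the facets $i_1,\dots,i_n$ in this order.
- For $N$ parallel loops, $\mathcal E=\sqrt p\,U\Lambda/(2N)$.
- Every schedule with $n$ calls has $\mathcal E\ge\sqrt{p(p^2-1)/12}\;U\Lambda/n$. The cyclic order guarantees this error with $n$ replaced by $n-p+1$.
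- For convex programs, $n\ge p$ calls in a randomly drawn cyclic order give expected error $O\big(U\Lambda\,p\log p/(n-p+1)\big)$. The expected error of any data-independent random schedule is at least $U\Lambda(p-1)/(20n)$ on some problem.

Two normalizations simplify the notation. Multiplying $A_i,b_i,c$ by $H^{1/2}$ and $\lambda$ by $H^{-1/2}$, we may take $H=I$. Multiplying $F$ (or $\theta$), $\lambda$ and $\beta$ by $U/\Lambda$, we may take $U=\Lambda$. We write $\mathbf 1$ for the vector of ones in $\mathbb R^p$, $e_i$ for the unit vectors, and $P=I-\mathbf 1\mathbf 1^T/p$.

## 2 The method and its relationship to earlier work

### 2.1 The method

Let $Z$ be a symmetric positive semidefinite $p\times p$ matrix whose kernel is spanned by $\mathbf 1$, and let $Z^+$ be its pseudo-inverse. The choice $Z=P$ is called *standard*. Another choice is needed only in Sect. 5. Put
$$\mathcal V_m=\Big\{w=(u_1,\dots,u_p,\lambda)\in(\mathbb R^m)^{p+1}\ \Big|\ \sum_iu_i=0\Big\}.$$
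Given weights $\alpha_i^t\ge0$ that vanish for $i\notin S_t$, define $C_i^t=\sum_{s\le t}\alpha_i^s$, with $C^0=0$, and
$$M_t(w)=\sum_{i,j}Z^+_{ij}u_i^Tu_j+\|\lambda\|^2-2\sum_iC_i^t\,u_i^T\lambda .\tag{2.1}$$
The weights, together with penalties $\beta_i^t>0$, form a *plan of weight $a$* if $C^n=a\mathbf 1$ and
$$M_{t-1}(w)\ge\sum_{i\in S_t}\frac{\alpha_i^t}{2\beta_i^t}\|\lambda+\beta_i^tu_i\|^2\qquad\forall w\in\mathcal V_1,\quad t=1,\dots,n.\tag{2.2}$$
Summing over coordinates extends (2.2) to every $\mathcal V_m$. Thus a plan does not depend on the problem data.

**The scheduled splitting augmented Lagrangian method (SSALM)**

**Step 0.** Take a plan of weight $a>0$. Set $r=0$, $Y_1=\dots=Y_p=0$ and $t=1$.

**Step 1.** With $C=C^{t-1}$, compute $w^t=(u^t,\lambda^t)$ from
$$(1-C^TZC)\lambda^t=-r-\sum_i(ZC)_iY_i,\qquad u_i^t=\sum_jZ_{ij}(C_j\lambda^t-Y_j).\tag{2.3}$$
If $C^TZC=1$, take $\lambda^t=0$.

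**Step 2.** The followers $i\in S_t$ solve (1.2) in parallel with the instructions $(\lambda^t,b_i+u_i^t,\beta_i^t)$ and return $\tilde x_i^t$. Put
$$\tilde u_i^t=A_i\tilde x_i^t-b_i,\qquad\tilde\lambda_i^t=\lambda^t-\beta_i^t(\tilde u_i^t-u_i^t).\tag{2.4}$$

**Step 3.** For each $i\in S_t$, add $\alpha_i^t\tilde u_i^t$ to $r$ and $\alpha_i^t\tilde\lambda_i^t$ to $Y_i$. If $t<n$, increase $t$ by one and go to Step 1. Otherwise output $\bar x_i=a^{-1}\sum_t\alpha_i^t\tilde x_i^t$.

*Remark 2.1* The leader stores $p+1$ vectors in $\mathbb R^m$, and each follower can keep its own average. The sub-problems contain no additional proximal terms.

*Remark 2.2* For parallel loops, the optimal standard plan will turn out to be $\alpha_i^t=2/\sqrt p$, $\beta_i^t=\sqrt p$. SSALM is then Spingarn's decomposition method [22] with relaxation factor 2 and averaged output.

When the followers are called one at a time, the penalties are determined by the weights.

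**Lemma 2.1** *Let $S_t=\{i_t\}$ and $\alpha^t=\alpha_{i_t}^t$. Suppose that $C^n=a\mathbf 1$ and $(C^t)^TZC^t\le1$ for all $t$. Put $\rho_t=(1-(C^t)^TZC^t)^{1/2}$. Then these weights form a plan with the penalties*
$$\beta^t=\frac{2\alpha^t}{(\alpha^t)^2Z_{i_ti_t}+(\rho_t-\rho_{t-1})^2},\tag{2.5}$$
*where $\beta^t$ is arbitrary if $\alpha^t=0$.*

*Proof* The vectors $\nu^t=(Z^{1/2}C^t,\rho_t)$ have norm one. For $(u,\lambda)\in\mathcal V_1$ put $z=((Z^+)^{1/2}u,0)-\lambda\nu^{t-1}$. Then $M_{t-1}(u,\lambda)=\|z\|^2$, which settles the case $\alpha^t=0$.

Otherwise let $d=\nu^t-\nu^{t-1}$. The denominator in (2.5) is $\|d\|^2$, and $d^T\nu^{t-1}=-\|d\|^2/2$. Hence
$$d^Tz=\alpha^tu_{i_t}+\tfrac12\|d\|^2\lambda=\tfrac12\|d\|^2(\lambda+\beta^tu_{i_t}).$$
By the Cauchy–Schwarz inequality, $\|z\|^2\ge\frac14\|d\|^2(\lambda+\beta^tu_{i_t})^2$. Since $\frac14\|d\|^2=\alpha^t/(2\beta^t)$, this is (2.2). □

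### 2.2 Relationship to existing methods and bounds

The restriction $p\le3$ in [10] has since been removed by relaxation [11] and by proximal terms [7]. The direct sequential extension of the alternating directions method can diverge [6], but convergent sequential and grouped variants exist [12, 14]. Another line of work constructs resolvent splittings for many operators [3, 15, 21] and optimizes their coefficients within a parametrized family [1]. A comparison of the guarantees of particular methods does not show which schedule is better, because that requires lower bounds for all methods.

Exact complexities are known for smooth convex minimization [8], and for a single nonexpansive map or resolvent [20]. Chen et al. [5] prove a minimax result for the KKT residual in a class of ADMM-type methods with a given penalty.

The closest work on many operators is that of Woodworth and Srebro [24]. They determine, up to constants and logarithms, the complexity of minimizing a finite sum with proximal oracles. They also show that randomization gains a factor of order $\sqrt p$. See [25] for finite-sum monotone inclusions with operator evaluations. These bounds count calls and do not distinguish one deterministic schedule from another, whereas (1.5) is exact for each schedule.

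Randomized primal-dual methods such as [4] sample afresh at every step. Randomly permuted sweeps have been analysed for linear systems in [19, 23]. We are not aware of an earlier proof that a single permutation gives nearly the full $\sqrt p$ gain for general separable convex programs.

Several of our tools are borrowed. Step 1 is a form of dual averaging [18]. The lower bounds use a resisting oracle in the sense of [17]. The use of Gram matrices and semidefinite duality follows performance estimation [9]. The circulant matrix of Sect. 5 is suggested by the theory of triangular truncation [16]. Periodic billiard orbits in regular simplices were studied, with no connection to splitting, in [2].

## 3 Optimality of SSALM

We show that every plan gives an upper bound and that every *path*, defined below, gives a lower bound. Duality then shows that the two bounds meet.

### 3.1 The upper bound

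**Lemma 3.1** *Let $\bar x$ be the output of SSALM. For $x\in\Omega$ and $u_i=A_ix_i-b_i$,*
$$(\bar x-x)^TF(x)+\Lambda\Big\|\sum_iA_i\bar x_i-b\Big\|\le\frac1{2a}\Big(\sum_{i,j}Z^+_{ij}u_i^Tu_j+\Lambda^2\Big).\tag{3.1}$$
*For a convex program, (3.1) holds with $\theta(\bar x)-\theta(x)$ as its first term. In particular, a standard plan gives error at most $U\Lambda/a$.*

*Proof* On $\mathcal V_m$ define
$$Q_t(w)=M_0(w)-2\sum_{s\le t}\sum_{i\in S_s}\alpha_i^s(\tilde u_i^s-u_i)^T(\tilde\lambda_i^s-\lambda).$$
This is a quadratic function with quadratic part $M_t$. We prove by induction that $Q_t\ge0$. This is clear for $t=0$.

If $Q_{t-1}\ge0$, then $Q_{t-1}$ is convex and attains its minimum. With $r,Y,C$ as in Step 1 of stage $t$, its minimizers are the solutions of
$$\lambda+r-\sum_iC_iu_i=0,\qquad u_i=\sum_jZ_{ij}(C_j\lambda-Y_j).$$
Eliminating $u$ gives (2.3). The system is solvable, so if $C^TZC=1$ then every $\lambda$ is allowed. Thus $w^t$ is a minimizer, and
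$$Q_{t-1}(w)=Q_{t-1}(w^t)+M_{t-1}(w^t-w)\ge M_{t-1}(w^t-w).\tag{3.2}$$
The inequality $4\beta\,y^Tz\le\|\beta y+z\|^2$ and (2.4) give
$$2\alpha_i^t(\tilde u_i^t-u_i)^T(\tilde\lambda_i^t-\lambda)\le\frac{\alpha_i^t}{2\beta_i^t}\|(\lambda^t-\lambda)+\beta_i^t(u_i^t-u_i)\|^2.$$
Summing over $i\in S_t$ and using (2.2) and (3.2), we obtain $Q_t\ge0$.

Now let $x\in\Omega$ and $u_i=A_ix_i-b_i$. By (1.2) and monotonicity,
$$(\tilde u_i^t-u_i)^T\tilde\lambda_i^t\ge(\tilde x_i^t-x_i)^Tf_i(\tilde x_i^t)\ge(\tilde x_i^t-x_i)^Tf_i(x_i).\tag{3.3}$$
Each follower has total weight $a$, so $Q_n(u,\lambda)\ge0$ implies
$$2a\Big[(\bar x-x)^TF(x)-\lambda^T\Big(\sum_iA_i\bar x_i-b\Big)\Big]\le M_0(u,\lambda).$$
Choosing $\lambda$ of norm $\Lambda$ opposite to the residual gives (3.1). For a convex program, replace the last term of (3.3) by $\theta_i(\tilde x_i^t)-\theta_i(x_i)$ and use Jensen's inequality. Finally, if $Z=P$ and $x\in\Omega_U$, the right-hand side of (3.1) is at most $(U^2+\Lambda^2)/(2a)=U\Lambda/a$. □

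### 3.2 The lower bound

A *path* for $\mathcal S$ consists of points $k^0,\dots,k^n\in\mathbb R^p$ with $\mathbf 1^Tk^0=1$ and, for each stage $t$, vectors $g_1^t,\dots,g_p^t,h^t$ in a Euclidean space, such that
$$\sum_ig_i^t=0,\qquad k_i^t-k_i^{t-1}=\langle g_i^t,h^t\rangle\quad\text{for all }i,\tag{3.4}$$
$$k_i^{t-1}+k_i^t\le\|g_i^t\|\,\|h^t\|\quad\text{for }i\in S_t.\tag{3.5}$$
Its *length* is $\sum_t\|h^t\|\big(\sum_i\|g_i^t\|^2\big)^{1/2}$. We define $\ell(\mathcal S)$ as the infimum of these lengths. No path has length zero, since $k^t$ would then be constant and (3.5) would give $k^0\le0$.

**Lemma 3.2** *If $\mathcal S$ has a path of length $L$, then every method has worst-case error at least $U\Lambda/L$. This holds already for problems with $f_i=0$, $A_i=I$, $b_i=0$ and polytopes $\mathcal X_i$.*

*Proof* **The problem.** In a stage of length zero, replace all vectors by zero. In every other stage, multiply the $g_i^t$ by a positive number and divide $h^t$ by it, so that $\sum_i\|g_i^t\|^2=\|h^t\|^2$. This preserves (3.4), (3.5) and the length. Fix $\varepsilon>0$, and choose nonzero vectors $g_i^{n+1}$ on a line with $\sum_ig_i^{n+1}=0$ and $\sum_i\|g_i^{n+1}\|^2=\varepsilon$.

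Place the vectors with index $t$ isometrically in a subspace $B_t\subset\mathbb R^m$ of dimension at most $p+1$. The subspaces $B_1,\dots,B_{n+1}$ are mutually orthogonal and will be chosen below. Put $g_i=\sum_{t\le n+1}g_i^t$ and $h=\sum_{t\le n}h^t$. Then
$$\sum_ig_i=0,\qquad\sum_i\|g_i\|^2=L+\varepsilon,\qquad\|h\|^2=L.$$
For $i\in S_t$ define
$$d_i^t=\frac12\Big(g_i^t-\frac{\|g_i^t\|}{\|h^t\|}h^t\Big),\qquad v_i^t=\sum_{s<t}g_i^s+d_i^t,$$
with $d_i^t=0$ if $h^t=0$. Then $d_i^t\perp g_i^t-d_i^t$. Moreover, (3.4) and (3.5) give $\langle d_i^t,h^t\rangle\le-k_i^{t-1}$, and therefore
$$\langle v_i^t,h\rangle\le-k_i^0.\tag{3.6}$$
With $\gamma=U/\sqrt{L+\varepsilon}$, let
$$\mathcal X_i^t=\gamma\operatorname{conv}\{v_i^s\mid s\le t,\ i\in S_s\},\qquad\mathcal X_i=\operatorname{conv}(\mathcal X_i^n\cup\{\gamma g_i\}).$$
Assumption A holds with $x_i^*=\gamma g_i$ and $\lambda^*=0$. The answer to $(\lambda,c,\beta)$ is the projection of the *query* $z=c+\lambda/\beta$ onto $\mathcal X_i$.

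**What an answer reveals.** Suppose that $i\in S_t$ and $z\perp B_t,\dots,B_{n+1}$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of
$$\operatorname{span}\{g_i^t-d_i^t\}+B_{t+1}+\dots+B_{n+1}.$$
It fixes $z$ and the points $v_i^s$ with $s\le t$. It maps $g_i$ and the points $v_i^s$ with $s>t$ to $v_i^t$. Hence $\Pi\mathcal X_i=\mathcal X_i^t\subset\mathcal X_i$. Since $\|z-\Pi x\|\le\|z-x\|$, the projection of $z$ onto $\mathcal X_i$ equals its projection onto $\mathcal X_i^t$.

**The choice of the subspaces.** After the method has issued the queries of stage $t$, choose $B_t$ orthogonal to all queries so far and to $B_1,\dots,B_{t-1}$. Answer by projecting onto $\mathcal X_i^t$, which is now determined. After the output, choose $B_{n+1}$ orthogonal to all queries, all earlier subspaces and all $\bar x_i$. There are at most $Kpn$ queries, so these choices are possible when $m$ is large. By the preceding paragraph, all answers are correct for the final problem.

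**The error.** We may assume that $\bar x\in\mathcal X$. Among the points generating $\mathcal X_i$, only $\gamma g_i$ has a nonzero component in $B_{n+1}$. Hence $\bar x_i\in\mathcal X_i^n$, and (3.6) gives $\langle\sum_i\bar x_i,h\rangle\le-\gamma$. Both (1.3) and (1.4) therefore equal
$$\Lambda\Big\|\sum_i\bar x_i\Big\|\ge\frac{U\Lambda}{\sqrt{L(L+\varepsilon)}}.$$
Letting $\varepsilon\to0$ completes the proof. □

### 3.3 The two bounds coincide

**Lemma 3.3** *The number $\ell(\mathcal S)$ is finite, and there is a standard plan of weight $a\ge\ell(\mathcal S)$.*

*Proof* By the rescaling used above, $\ell(\mathcal S)$ is also the infimum of $\frac12\sum_t(\sum_i\|g_i^t\|^2+\|h^t\|^2)$ over all paths. Let $G^t$ be the Gram matrix of $g_1^t,\dots,g_p^t,h^t$, and denote its last index by $*$. The Gram matrices with $\sum_ig_i^t=0$ are exactly the positive semidefinite matrices with range in $\mathcal V_1$.

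Thus $\ell(\mathcal S)$ is the infimum of $\frac12\sum_t\operatorname{tr}G^t$ over such matrices, points $k^0$ with $\mathbf 1^Tk^0=1$, and real numbers $\sigma_i^t$, subject to
$$k_i^{t-1}+k_i^t\le\sigma_i^t,\qquad\begin{pmatrix}G^t_{ii}&\sigma_i^t\\ \sigma_i^t&G^t_{**}\end{pmatrix}\succeq0\qquad(i\in S_t),\tag{3.7}$$
where $k_i^t=k_i^0+\sum_{s\le t}G^s_{i*}$.

Slater's condition holds: take $k^0=\mathbf 1/p$, $\sigma_i^t=2$, and let each $G^t$ be a large multiple of the orthogonal projector onto $\mathcal V_1$. The value is therefore finite, and Lagrange multipliers exist. That is, there are $\alpha_i^t,\xi_i^t,\eta_i^t\ge0$ and $\zeta_i^t$ with $(\zeta_i^t)^2\le\xi_i^t\eta_i^t$ such that
$$\sum_t\operatorname{tr}G^t+\sum_t\sum_{i\in S_t}\Big[\alpha_i^t(k_i^{t-1}+k_i^t-\sigma_i^t)-\xi_i^tG_{ii}^t-\eta_i^tG_{**}^t+2\zeta_i^t\sigma_i^t\Big]\ge2\ell(\mathcal S)\tag{3.8}$$
for all $G^t,k^0,\sigma_i^t$ as above, whether or not (3.7) holds. Put $\alpha_i^t=0$ for $i\notin S_t$.

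Since $\sigma_i^t$ is free, $2\zeta_i^t=\alpha_i^t$. Since $k^0$ is free in its hyperplane, $\sum_t\alpha_i^t$ has the same value $a$ for every $i$. Taking all $G^t=0$ gives $a\ge\ell(\mathcal S)$.

The coefficient of $G_{i*}^t$ in (3.8) is $2a-2C_i^{t-1}-\alpha_i^t$. Take $G^t$ to be an arbitrarily large multiple of $ww^T$, with $w=(u,\lambda)\in\mathcal V_1$, and take the other matrices to be zero. Using $\sum_iu_i=0$, we obtain
$$M_{t-1}(w)\ge\sum_{i\in S_t}\big(\xi_i^tu_i^2+\alpha_i^tu_i\lambda+\eta_i^t\lambda^2\big).$$
Terms with $\alpha_i^t=0$ are nonnegative. If $\alpha_i^t>0$, then $\xi_i^t>0$, and we put $\beta_i^t=2\xi_i^t/\alpha_i^t$. Then $\eta_i^t\ge\alpha_i^t/(2\beta_i^t)$, and (2.2) follows. □

**Theorem 3.1** *For every $p\ge2$ and every schedule $\mathcal S$, the number $\ell(\mathcal S)$ is positive and equals the largest weight of a standard plan. Moreover,*
$$\mathcal E(\mathcal S)=\frac{U\Lambda}{\ell(\mathcal S)},$$
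*and SSALM with such a plan attains this value. The same holds for convex programs with the error (1.4).*

*Proof* A standard plan of positive weight exists. Indeed, give each follower the same small weight at one of its calls, and take all penalties equal to one. Then (2.2) holds because $M_0$ is positive definite.

For every standard plan of weight $a>0$ and every path of length $L$, Lemmas 3.1 and 3.2 give
$$U\Lambda/L\le\mathcal E(\mathcal S)\le U\Lambda/a.$$
Hence $a\le\ell(\mathcal S)$. Lemma 3.3 supplies a plan with equality. Both Lemmas 3.1 and 3.2 also cover (1.4). □

## 4 Alternating, parallel and hybrid schedules

### 4.1 One follower at a time

Let $\Delta=\{k\in\mathbb R^p\mid k\ge0,\ \mathbf 1^Tk=1\}$, with facets $\Delta_i=\{k\in\Delta\mid k_i=0\}$.

**Theorem 4.1** *If $S_t=\{i_t\}$ for all $t$, then*
$$\ell(\mathcal S)=\min\Big\{\sum_{t=1}^{n-1}\|k^{t+1}-k^t\|\ \Big|\ k^t\in\Delta_{i_t}\Big\}.\tag{4.1}$$

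*Proof* Let $k^1,\dots,k^n$ attain the minimum $L$ in (4.1). Put $k^0=k^1$, $h^t=1$ and $g_i^t=k_i^t-k_i^{t-1}$. This is a path of length $L$, so $\ell(\mathcal S)\le L$.

The projection onto $\Delta$ of a point $k$ with $\mathbf 1^Tk=1$ has the form $(k-\vartheta\mathbf 1)_+$ with $\vartheta\ge0$. This projection is nonexpansive, and it sends points with $k_i\le0$ into $\Delta_i$. Hence our polygon remains shortest under the weaker constraints $\mathbf 1^Tk^t=1$ and $k^t_{i_t}\le0$.

The optimality conditions of this linearly constrained convex problem give multipliers $\alpha^t\ge0$ and vectors $\pi^t\perp\mathbf 1$, with $\pi^0=\pi^n=0$, such that
$$\pi^t=\pi^{t-1}+\alpha^tPe_{i_t},\qquad\|\pi^t\|\le1,\tag{4.2}$$
and $(\pi^t)^T(k^{t+1}-k^t)=\|k^{t+1}-k^t\|$ for $1\le t<n$.

Use the $\alpha^t$ as weights. Then $\pi^t=PC^t$, and $\pi^n=0$ means that $C^n=a\mathbf 1$ for some $a$. By Lemma 2.1 the weights form a standard plan. Summation by parts gives
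$$L=\sum_{t=1}^n(\pi^{t-1}-\pi^t)^Tk^t=\sum_t\alpha^t\Big(\frac1p-k^t_{i_t}\Big)=a.$$
By Theorem 3.1, $L\le\ell(\mathcal S)$. □

*Remark 4.1* On a segment of positive length, $\pi^t$ is the unit velocity of the polygon. At a vertex between two such segments, (4.2) is the law of reflection. The optimal method can thus be read off a billiard trajectory, which may pass through corners. Its averaging weights are the impulses at the walls, and its penalties are given by (2.5).

In the *cyclic order*, $i_t\equiv t\pmod p$. For this order there is an explicit plan.

**Lemma 4.1** *Let $Z$ be circulant with nonpositive off-diagonal entries. Put $y=(0,1,\dots,p-1)^T$ and $\delta=(y^TZy)^{-1/2}$. The cyclic order with $n\ge p$ calls has a plan of weight $(n-p+1)\delta$.*

*Proof* Let $\tau_i(t)$ be the largest integer not exceeding $t$ that is congruent to $i$ modulo $p$. Put
$$C_i^t=\delta\min\{\max\{\tau_i(t),0\},\,n-p+1\}.\tag{4.3}$$
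Then $C^0=0$ and $C^n=(n-p+1)\delta\mathbf 1$. In stage $t$ only coordinate $i_t$ can change, and it does not decrease.

The form $C^TZC=\sum_{i<j}(-Z_{ij})(C_i-C_j)^2$ is not increased by truncating the coordinates. Up to a multiple of $\mathbf 1$, the vector $\tau(t)$ is a cyclic shift of $y$. Hence $(C^t)^TZC^t\le\delta^2y^TZy=1$, and Lemma 2.1 applies. □

**Theorem 4.2** *Let $\delta_{\rm cyc}=\sqrt{12/(p(p^2-1))}$. Every schedule with $n$ calls satisfies $\ell(\mathcal S)\le n\delta_{\rm cyc}$. The cyclic order with $n\ge p$ calls satisfies $\ell(\mathcal S)\ge(n-p+1)\delta_{\rm cyc}$.*

*Proof* The second assertion is Lemma 4.1 with $Z=P$, because $y^TPy=p(p^2-1)/12$.

For the first assertion, splitting a stage into single calls cannot increase $\mathcal E$. We may therefore assume that $S_t=\{i_t\}$ and use (4.2), with $a=\ell(\mathcal S)$ and $\sum_t\alpha^t=pa$.

Consider $\Phi(\pi)=\sum_j\pi_j^3$. Fix $t$, and write $\alpha=\alpha^t$, $i=i_t$, $d=Pe_i$ and $\mu=(\pi^{t-1}+\pi^t)/2$. We have
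$$\sum_jd_j^3=\frac{(p-1)(p-2)}{p^2},\qquad\|\mu\|^2\le1-\frac{\alpha^2(p-1)}{4p},$$
where the inequality follows from the parallelogram law. Therefore
$$\Phi(\pi^t)-\Phi(\pi^{t-1})=3\alpha\Big(\mu_i^2-\frac{\|\mu\|^2}p\Big)+\frac{\alpha^3}4\sum_jd_j^3\ge-\frac{3\alpha}p+\frac{p^2-1}{4p^2}\alpha^3.$$
The left-hand sides sum to zero. By convexity of the cube on $[0,\infty)$,
$$3a\ge\frac{p^2-1}{4p^2}\sum_t(\alpha^t)^3\ge\frac{p^2-1}{4p^2}\cdot\frac{(pa)^3}{n^2}.$$
This is $a\le n\delta_{\rm cyc}$. □

### 4.2 Parallel loops and groups of followers

**Theorem 4.3** *Divide the followers into $q\ge1$ groups of equal size $s=p/q\ge2$. Call one group per stage, cyclically, for $n\ge q$ stages. With $\delta_q=\sqrt{12/(p(q^2+2))}$,*
$$(n-q+1)\delta_q\le\ell(\mathcal S)\le n\delta_q.\tag{4.4}$$
*In particular, $N$ parallel loops have $\mathcal E=\sqrt p\,U\Lambda/(2N)$ for every $p\ge2$.*

*Proof* We use the identity $\sum_{j=1}^{l-1}(j-l/2)^2=l(l-1)(l-2)/12$ for integers $l\ge1$.

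**A plan.** Extend the schedule periodically to all integers, and let $\tau_i(t)$ be the last stage not after $t$ in which $i$ is called. Define $C^t$ by (4.3), with $\delta_q$ and $q$ in place of $\delta$ and $p$. In stage $t$ the active followers have a common weight $\alpha=l\delta_q$, where $l\in\{0,\dots,q\}$. If $l>0$, give them the penalty $2/\alpha$.

Let $\bar C=(C^{t-1}+C^t)/2$, and let $\bar C_S$ be its common value on $S_t$. Since $\sum_iu_i=0$, the difference of the two sides of (2.2) is at least
$$\sum_{i\notin S_t}\big[u_i^2-2(\bar C_i-\bar C_S)u_i\lambda\big]+\Big(1-\frac{s\alpha^2}4\Big)\lambda^2.$$
It therefore suffices to prove
$$\sum_{i\notin S_t}(\bar C_i-\bar C_S)^2+\frac{s\alpha^2}4\le1.\tag{4.5}$$
If $l=0$, the left-hand side vanishes. If $l\ge1$, the quantity $(\bar C_i-\bar C_S)/\delta_q$ takes each value $j-l/2$, $1\le j<l$, on one inactive group. It equals $\pm l/2$ on the other $q-l$ inactive groups. Hence the left-hand side of (4.5) is $s\delta_q^2(3ql^2-2l^3+2l)/12$. This expression increases on $0\le l\le q$ and equals one at $l=q$. The plan has weight $(n-q+1)\delta_q$.

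**A path.** For $0\le j<q$ put $\phi_j=q/4+j(q-1-j)/2$. Then
$$s\sum_j\phi_j=\delta_q^{-2},\qquad\phi_0=\phi_{q-1}=\frac q4,\qquad\phi_j-\phi_{j-1}=\frac q2-j.$$
With $j=t-\tau_i(t)$, let $k_i^t=\delta_q^2\phi_j$. Let $h^t$ be a unit vector in $\mathbb R^3$, and put $g_i^t=\delta_q^2(q/2-j)h^t$ for inactive followers. For the active followers, take vectors of length $\delta_q^2q/2$ that are orthogonal to $h^t$ and sum to zero. This is possible because $s\ge2$.

Conditions (3.4) and (3.5) hold, and
$$\sum_i\|g_i^t\|^2=s\delta_q^4\Big(\frac{q^2}4+\frac{q(q-1)(q-2)}{12}\Big)=\delta_q^2.$$
The path has length $n\delta_q$, which proves (4.4). For $q=1$ the two bounds agree, and $\delta_1=2/\sqrt p$. □

*Remark 4.2* A sweep calls every follower once. As the number of sweeps tends to infinity, Theorems 4.2 and 4.3 give the following exact comparison of the optimal methods.

| Organization of a sweep | Stages | Equivalent number of parallel loops |
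|---|---|---|
| All followers in parallel | $1$ | $1$ |
| Two equal groups of size at least 2 | $2$ | $\sqrt2$ |
| $q$ equal groups of size at least 2 | $q$ | $\sqrt{3q^2/(q^2+2)}$ |
| One follower at a time | $p$ | $\sqrt{3p^2/(p^2-1)}$ |

The last entry is $2$ for $p=2$ and decreases to $\sqrt3$. For every finite $N$, no prescribed schedule with $pN$ calls improves on $N$ parallel loops by more than this factor.

## 5 Extended method with a randomly drawn order

The hard problem in Lemma 3.2 is built for a known order. We now number the followers by a uniformly random permutation and keep this cyclic order throughout. In (3.1), the order enters only through a quadratic form in the comparison point. We choose $Z$ to make the mean of this form small. Put
$$c_p=\sum_{j=1}^{p-1}\frac1{\sin(\pi j/p)}.$$
Since $\sin(\pi j/p)\ge2\min\{j,p-j\}/p$, we have $c_p\le p(1+\ln p)$.

**Theorem 5.1** *Consider a separable convex program satisfying Assumption A. Number the followers uniformly at random, and make $n\ge p$ calls in cyclic order. For a matrix $Z$ and a plan that depend only on $p$ and $n$, SSALM satisfies*
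$$\mathbb E\operatorname{err}(\bar x)\le\frac{c_p}2\sqrt{\frac p{p-1}}\,\frac{U\Lambda}{n-p+1}\le\frac{p(1+\ln p)\,U\Lambda}{\sqrt2\,(n-p+1)}.\tag{5.1}$$

*Proof* Let $R$ be the cyclic shift matrix, let $W=(2I+R+R^T)/4$, and put
$$Z=\frac{c_p}{p-1}(I-W)^{1/2}.$$
The matrix $(I-W)^{1/2}$ is circulant, with eigenvalues $\sin(\pi j/p)$, $0\le j<p$. Hence $\ker Z$ is spanned by $\mathbf 1$, and $\operatorname{tr}Z^+=p-1$.

The binomial series of $(1-z)^{1/2}$ converges absolutely for $|z|\le1$, and all its nonconstant coefficients are negative. Since $W$ is symmetric and stochastic, the off-diagonal entries of $Z$ are nonpositive.

For $1\le j<p$, the $j$th unitary Fourier coefficient of $y=(0,\dots,p-1)^T$ has squared modulus $p/(4\sin^2(\pi j/p))$. Thus $y^TZy=pc_p^2/(4(p-1))$, and Lemma 4.1 gives a plan of weight
$$a=(n-p+1)\frac2{c_p}\sqrt{\frac{p-1}p}.$$

The mean of $\Pi^TZ^+\Pi$ over all permutation matrices $\Pi$ commutes with every permutation, annihilates $\mathbf 1$ and has trace $p-1$. It therefore equals $P$. Apply Lemma 3.1 with a fixed solution $x^*\in\Omega_U$ and average over the numbering. This gives $\mathbb E\operatorname{err}(\bar x)\le(U^2+\Lambda^2)/(2a)=U\Lambda/a$. □

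With $N\ge2$ sweeps, the bound (5.1) is $O(U\Lambda\log p/N)$. Every prescribed schedule with the same number of calls has worst-case error at least $U\Lambda\sqrt p/(4N)$. The next result shows that other random schedules can gain at most the remaining logarithm.

**Theorem 5.2** *Suppose that a schedule with at most $n$ calls, and a method for it, are drawn from a finitely supported distribution that does not depend on the problem. Then some convex program satisfying Assumption A has*
$$\mathbb E\operatorname{err}(\bar x)\ge\frac{(p-1)U\Lambda}{20n}.$$

*Proof* The idea of assigning the links of a chain to random followers is that of [24]. We may assume that all stages are single calls. Since $n\ge p$, the integer $T=\lceil6n/(p-1)\rceil$ is at most $7n/(p-1)$.

Fix followers $j_0,\dots,j_T$ with $j_l\ne j_{l-1}$, and put $k^l=e_{j_l}$. For orthonormal vectors $z_1,\dots,z_T$ and $\gamma=U/\sqrt{2T}$, define
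$$v_i^l=\gamma\sum_{s=1}^l(k_i^s-k_i^{s-1})z_s,\qquad\mathcal X_i=\operatorname{conv}\big(\{v_i^l\mid 0\le l\le T,\ j_l\ne i\}\cup\{v_i^T\}\big).$$
Take $\theta_i=0$, $A_i=I$ and $b_i=0$. Assumption A holds with $x_i^*=v_i^T$ and $\lambda^*=0$.

Give each run a *level*. It starts at zero and moves from $l<T$ to $l+1$ when follower $j_l$ is called. If the level after a call of $i$ is $l$, then $j_l\ne i$. Suppose that a query in this call is orthogonal to $z_{l+1},\dots,z_T$. Projecting out these vectors maps every later generating point of $\mathcal X_i$ to $v_i^l\in\mathcal X_i$. As in Lemma 3.2, the answer then depends only on $z_1,\dots,z_l$.

Choose $z_1,z_2,\dots$ successively. Take $z_s$ orthogonal to all queries in calls that end at a level below $s$, and to the outputs $\bar x_i$ of all runs that end below $s$. These vectors depend only on $z_1,\dots,z_{s-1}$. There are finitely many runs, so the choice is possible when $m$ is large.

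Consider a run that ends below level $T$ with $\bar x\in\mathcal X$, and let $h=\sum_sz_s$. Every generating point $v$ of $\mathcal X_i$ satisfies $\langle v,h\rangle=-\gamma k_i^0$, except for $v_i^T$ when $i=j_T$. That point is the only generating point of $\mathcal X_{j_T}$ with a nonzero component along $z_T$, so it has coefficient zero in $\bar x_{j_T}$. Hence $\langle\sum_i\bar x_i,h\rangle=-\gamma$, and
$$\operatorname{err}(\bar x)\ge\frac{\Lambda\gamma}{\sqrt T}=\frac{U\Lambda}{\sqrt2\,T}.$$

Finally, draw $j_0,\dots,j_T$ uniformly among the admissible sequences. A given order reaches level $T$ only if it contains $j_0,\dots,j_{T-1}$ as a subsequence. This has probability at most
$$\binom nT(p-1)^{-T}\le\Big(\frac{\mathrm e\,n}{T(p-1)}\Big)^T\le\frac12.$$
By averaging, for some fixed sequence the random schedule stays below level $T$ with probability at least $1/2$. For the corresponding problem, the expected error is at least $U\Lambda/(2\sqrt2\,T)\ge(p-1)U\Lambda/(20n)$. □

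## 6 Concluding remarks

For every prescribed schedule and any number of followers, the leader's problem has an exact solution in the model of Sect. 1. The primal side of one semidefinite program describes the hardest problems, and its dual side describes the best instructions. For the same number of calls, parallel splitting loses at most a factor of two against any prescribed order. For convex programs, a single random permutation makes sequential splitting better by a factor that grows with $p$.

The lower bounds require high dimension, penalties that are scalar multiples of a fixed matrix, and schedules chosen without looking at the answers. The upper bounds concern averaged outputs. We have not determined the exact value when the order is chosen adaptively, nor whether the logarithm in (5.1) is necessary for a single permutation.

## References

1. Bassett, R.L., Barkley, P.: Optimal design of resolvent splitting algorithms. arXiv:2407.16159 (2024)
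2. Bédaride, N., Rao, M.: Regular simplices and periodic billiard orbits. Proc. Am. Math. Soc. **142** (2014)
3. Bredies, K., Chenchene, E., Naldi, E.: Graph and distributed extensions of the Douglas–Rachford method. SIAM J. Optim. **34** (2024)
4. Chambolle, A., Ehrhardt, M.J., Richtárik, P., Schönlieb, C.-B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. **28** (2018)
5. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
6. Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155** (2016)
7. Deng, W., Lai, M.-J., Peng, Z., Yin, W.: Parallel multi-block ADMM with $o(1/k)$ convergence. J. Sci. Comput. **71** (2017)
8. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complex. **39** (2017)
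9. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. **145** (2014)
10. He, B.-S.: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. Comput. Optim. Appl. **42**, 195–212 (2009)
11. He, B., Hou, L., Yuan, X.: On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. SIAM J. Optim. **25** (2015)
12. He, B., Tao, M., Yuan, X.: Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. **22** (2012)
13. He, B., Yuan, X.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50** (2012)
14. He, B., Yuan, X.: Block-wise alternating direction method of multipliers for multiple-block convex programming and beyond. SMAI J. Comput. Math. **1** (2015)
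15. Malitsky, Y., Tam, M.K.: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. **201** (2023)
16. Mathias, R.: The Hadamard operator norm of a circulant and applications. SIAM J. Matrix Anal. Appl. **14** (1993)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. **120** (2009)
19. Oswald, P., Zhou, W.: Random reordering in SOR-type methods. Numer. Math. **135** (2017)
20. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
21. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182** (2020)
22. Spingarn, J.E.: Applications of the method of partial inverses to convex programming: decomposition. Math. Program. **32** (1985)
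23. Sun, R., Luo, Z.-Q., Ye, Y.: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. **45** (2020)
24. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
25. Zhou, Q.: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
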